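# The Cost of a Distributionally Robust Constraint in Ergodic Stochastic Control, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much nominal performance a controller gives up to keep its worst-case expected penalty below a prescribed bound. We consider a finite Markov decision process that is ergodic under every control law, and a history-dependent adversary whose deviations from the nominal transitions generate polyhedral cones. For bounds that exceed the smallest feasible one by a fixed amount per step, we compute the optimal $n$-step cost up to an additive constant. The loss due to robustness is an explicit Gaussian term of order at most $\sqrt n$, which depends on the directions of attack but not on their strength. Under a further nondegeneracy assumption, we extend the formula to every feasible bound. A small slack $s$ above the smallest bound then adds a term proportional to $\log(1/s)$, which saturates only when $s$ is exponentially small in $n$. We illustrate both effects in an example.

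## I. Introduction

A cyber-physical system that may be attacked should be efficient in regular operation and should limit the damage an attack can cause. Constrained Markov decision processes (MDPs) [2] address efficiency under a known model, and robust MDPs [3] address the worst case. Building on [4], Venkatesh, Dave, Faros, and Malikopoulos [1] combined the two. They minimize the nominal expected cost subject to a bound on the worst-case expected penalty, using a dynamic program (DP) whose state includes the remaining bound. They propose the size of the uncertainty set as a way to tune conservativeness.

The agent in this formulation is never told whether an adversary is present. It is natural to ask what this ignorance costs, and how the cost depends on the bound and the uncertainty set. The DP gives the value of each instance but does not reveal this dependence.

Several results suggest that memory can make the cost small. Markov strategies can be suboptimal in robust constrained MDPs [5]. Beyond-worst-case synthesis [6] combines a sure mean-payoff guarantee with a good nominal expectation by alternating between strategies. In prediction, an exponentially small worst-case loss is compatible with small regret [7], and related guarantees hold in repeated zero-sum games [8]. These works do not give the finite-horizon value of a given control problem. The closest result of that precision that we know concerns the multi-secretary problem, with independent arrivals and a pathwise budget [9]. There, the optimum is within a constant of the hindsight optimum. Its gap to the deterministic relaxation is bounded away from the breakpoints of that relaxation, and can be of order $\sqrt n$ at them.

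In this paper, we answer the question for finite ergodic MDPs with polyhedral cones of attack directions. We contribute (1) a formula for the optimal value, with bounded error, for bounds away from the smallest feasible one (Theorem 1), (2) its extension to all feasible bounds when the minimax problem is nondegenerate (Theorem 2), and (3) an example in which Markov strategies lose an amount linear in the horizon (Section IV).

Our strategies use a threshold rule like that of [9], together with likelihood-ratio betting and testing [10], [11]. One of our lower bounds turns the Gaussian martingale behind the maximal variation theorem of Mertens and Zamir [12] into an admissible attack.

Section II states the problem and the assumptions. Section III derives the expansions, Section IV gives the example, and Section V concludes. The appendices complete the proofs.

## II. Model

Let $\mathcal X$ and $\mathcal U$ be finite sets of states and actions. For each pair $(x,u)$, a compact set $\mathcal P(x,u)$ of distributions on $\mathcal X$ contains the nominal distribution $\bar P(\cdot|x,u)$. Taking convex hulls changes no worst-case expectation, so we let these sets be convex. We write $Pf=\sum_yP(y)f(y)$.

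A *strategy* $\boldsymbol g$ selects $U_t$ as a function of the history $(X_0,U_0,\dots,X_t)$. An *attack* $Q$ sees this history and $U_t$, and selects the distribution of $X_{t+1}$ from $\mathcal P(X_t,U_t)$. We denote the attack's information by $\mathcal F_t$. The symbols $\mathbb E$ and $\mathbb P$ refer to the nominal dynamics. Given a cost $c$, a penalty $d$, and terminal functions $c_{\rm f},d_{\rm f}$, all independent of the horizon $n$, define

$$
\mathcal J(\boldsymbol g)=\mathbb E\Big[\sum_{t<n}c(X_t,U_t)+c_{\rm f}(X_n)\Big],\qquad
\mathcal L(\boldsymbol g)=\max_Q\mathbb E_Q\Big[\sum_{t<n}d(X_t,U_t)+d_{\rm f}(X_n)\Big].
$$

**Problem 1.** For $X_0=x$, determine
$$V_n(x,l)=\min\{\mathcal J(\boldsymbol g):\mathcal L(\boldsymbol g)\le l\}$$
with an error that is bounded uniformly in $n$, $x$, and $l$.

By robust dynamic programming [3], [1, Lemma 1], a bound $l$ is feasible exactly when $l\ge R_n(x)$, where
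$$
R_m=T^md_{\rm f},\qquad Tf(x)=\min_u\Big\{d(x,u)+\max_{P\in\mathcal P(x,u)}Pf\Big\}.
$$
We call $s=l-R_n(x)$ the *slack*.

**Remark 1.** Conditioning on the first step shows that $V_m(x,l)$ is the minimum of $c(x,u)+\sum_y\bar P(y|x,u)V_{m-1}(y,\lambda(y))$ over actions $u$ and functions $\lambda\ge R_{m-1}$ with $d(x,u)+\max_PP\lambda\le l$. This is the DP of [1], with no upper cap on the bounds. The bound it carries depends on the whole history, which is why we give both players access to the history.

We work under the following assumptions.

**Assumption 1.** Under every control law $g:\mathcal X\to\mathcal U$, the nominal chain is irreducible and aperiodic.

**Assumption 2.** For every $(x,u)$, the cone $\mathcal C(x,u)=\{\theta(P-\bar P(\cdot|x,u)):\theta\ge0,\ P\in\mathcal P(x,u)\}$ is finitely generated.

Assumption 2 covers finite sets, polytopes, Kullback–Leibler balls, and all neighborhoods of the nominal distribution in the simplex.

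Under Assumption 1, $R_m(x)/m$ converges to a constant $\rho$ (Lemma 1). Let $(\bar d_g,\bar c_g)$ be the nominal average penalty and cost of a control law $g$. The nominal trade-off curve is
$$
\Gamma(\ell)=\min\big\{\bar c:(\bar d,\bar c)\in\operatorname{conv}\{(\bar d_g,\bar c_g)\}_g,\ \bar d\le\ell\big\}.
$$
It is convex, nonincreasing, and piecewise affine. Its domain contains $\rho$, because the adversary may choose $\bar P$. We count the left end of the domain as a breakpoint.

**Assumption 3** (used only for Theorem 2). The number $\rho$ is not a breakpoint of $\Gamma$, and the equation $Tv=v+\rho$ has a solution with the following properties.

1. For each $x$, the minimum in $Tv(x)$ is attained at a unique action $g^{\rm s}(x)$.
2. For $f$ near $v$, the maximizer $P_f(\cdot|x)$ of $Pf$ over $\mathcal P(x,g^{\rm s}(x))$ is unique and Lipschitz in $f$.
3. The distribution $P^*(\cdot|x):=P_v(\cdot|x)$ is positive wherever $\bar P(\cdot|x,g^{\rm s}(x))$ is, and the two differ for at least one $x$.

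We call $g^{\rm s}$ the *safe law*. For a polytope, property 2 says only that a unique vertex maximizes $Pv$.

## III. Expansion of the Optimal Value

Subsection III-A collects the tools. Subsection III-B treats bounds away from the smallest feasible one, and Subsection III-C treats all feasible bounds. Assumption 1 is in force throughout.

At time $t$, we write $m=n-t$ for the number of remaining steps. Constants $C$ and $O(1)$ terms may depend on the model and on a margin $\varepsilon$, but not on $n$, $x$, $l$, or the strategy. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We write $\operatorname{sp}f=\max f-\min f$.

### A. Running bounds and attack directions

We begin with some standard estimates.

**Lemma 1.** *Let $g$ be a control law and let $\Sigma_t=\sum_{i<t}f(X_i,X_{i+1})$. Let $\bar f$ and $\varsigma^2$ be the nominal mean per step and the asymptotic variance of this sum under $g$.*

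*(a) If $g$ is used before a bounded stopping time $\tau$, then $\mathbb E\Sigma_\tau=\bar f\,\mathbb E\tau+O(1)$.*

*(b) Let $\bar f\ge\varepsilon>0$ and $y\ge0$. Under any strategy and given any past, the nominal probability that $g$ is used for the next $N$ steps and that $f$ sums to at most $-y$ over them is at most $Ce^{-(y+N)/C}$.*

*(c) Under $g$, $\mathbb E(\Sigma_n-y)^+=\mathbb E(n\bar f+\varsigma\sqrt n\,G-y)^++O(1)$, uniformly in $y$.*

*(d) There is a constant $\rho$ with $R_m(x)=m\rho+O(1)$.*

*Proof.* While $g$ is used, the Poisson equation writes $\Sigma_t-t\bar f$ as a bounded term plus a martingale $M_t$ with increments $\mu(X_t,X_{t+1})$. Optional stopping gives (a). Azuma's inequality, applied to the martingale stopped when $g$ is abandoned, gives (b).

For (c), we follow Nagaev's method [14]. If $\varsigma=0$, then $M_n=0$. Otherwise, let $A_\theta(x,x')=\bar P(x'|x,g(x))e^{i\theta\mu(x,x')}$. For small $\theta$, this matrix has a simple dominant eigenvalue $\lambda_\theta=\exp(-\varsigma^2\theta^2/2+O(|\theta|^3))$, separated from the rest of the spectrum. Since $A_\theta\mathbf 1=\mathbf 1+O(\theta^2)$, the spectral projection of $\mathbf 1$ on its eigenspace is $\mathbf 1+O(\theta^2)$. Hence, for small $\theta$,
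$$
\big|\mathbb Ee^{i\theta M_n}-e^{-n\varsigma^2\theta^2/2}\big|\le C\theta^2+Cn|\theta|^3e^{-n\varsigma^2\theta^2/4}.
$$
For all other $\theta$, the left side is at most $2$. The identity $|w|=\frac2\pi\int_0^\infty(1-\cos\theta w)\theta^{-2}d\theta$ now gives $\mathbb E|M_n-y|=\mathbb E|\varsigma\sqrt nG-y|+O(1)$. The means agree, so (c) follows.

For (d), $T$ is monotone and commutes with adding constants, so $|R_{m+1}-R_m|\le C$. Under the minimax strategy and nominal transitions, the accumulated penalty plus $R_{n-t}(X_t)$ is a supermartingale. By Assumption 1, any state $y$ is hit in bounded expected time under any strategy. Stopping at that time, or at $n$, gives $R_n(x)\ge R_n(y)-C$. Thus $\operatorname{sp}R_n\le C$, and so $|R_{m+m'}(x)-R_m(x)-R_{m'}(x)|\le C$. Fekete's lemma gives (d). ∎

All our strategies are certified by the recursive feasibility condition of [1].

**Lemma 2.** *Let $U_t$, a running bound $L_t$, and a stopping time $\tau\le n$ be determined by the history. Suppose that, on every history, $L_0\le l$, $L_\tau\ge R_{n-\tau}(X_\tau)$, and*
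$$
d(X_t,U_t)+\max_{P\in\mathcal P(X_t,U_t)}PL_{t+1}\le L_t\qquad(t<\tau),\tag{1}
$$
*where $L_{t+1}$ is viewed as a function of $X_{t+1}$. Then*
$$V_n(x,l)\le\mathbb E\Big[\sum_{t<\tau}c(X_t,U_t)+V_{n-\tau}(X_\tau,L_\tau)\Big].$$

*Proof.* From time $\tau$, use an optimal strategy for $(X_\tau,L_\tau)$. Under every attack, the accumulated penalty plus $L_t$ is a supermartingale up to $\tau$. The combined strategy is therefore feasible. ∎

List the breakpoints of $\Gamma$, starting from the last one not exceeding $\rho$, as
$$\ell_0\le\rho<\ell_1<\dots<\ell_K,\qquad \ell_{K+1}:=\infty.$$
Between $\ell_j$ and $\ell_{j+1}$, write $\Gamma(\ell)=\alpha_j-\beta_j\ell$. Then $\beta_0>\dots>\beta_K=0$, and we set $\Delta_k=\beta_{k-1}-\beta_k$.

Since $\alpha_j=\min_g(\bar c_g+\beta_j\bar d_g)$, the average-cost optimality equation [13, Ch. 8] provides a function $w_j$ such that
$$
\delta_j(x,u):=c(x,u)+\beta_jd(x,u)-\alpha_j+\bar Pw_j(x,u)-w_j(x)\ge0.\tag{2}
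$$
By irreducibility, $\bar c_g+\beta_j\bar d_g=\alpha_j$ holds exactly when $\delta_j(x,g(x))=0$ for all $x$. Summing (2) between any two stopping times gives
$$
\mathbb E\sum(c+\beta_jd-\alpha_j)=\mathbb E\sum\delta_j+O(1).\tag{3}
$$
The nominal dynamics are an admissible attack, so every feasible strategy satisfies
$$
\mathcal J\ge n\alpha_j-\beta_jl-C\qquad(j=0,\dots,K).\tag{4}
$$

Let $\mathcal G_j$ be the set of control laws with $(\bar d_g,\bar c_g)=(\ell_j,\Gamma(\ell_j))$. It is nonempty because this point is a vertex of the convex hull. For $k\ge1$, let $h_k=(w_{k-1}-w_k)/\Delta_k$. By (2), under every law in $\mathcal G_k$,
$$
d-\ell_k+\bar Ph_k-h_k=0.\tag{5}
$$
Thus $h_k$ is the bias function of the penalty at the breakpoint $\ell_k$.

**Definition 1.** Let $\mathcal K(x,u)$ be the closed convex cone in $L^2(\bar P(\cdot|x,u))$ of all functions $e/\bar P(\cdot|x,u)$, where $e\in\mathcal C(x,u)$ vanishes outside the nominal support. Let $\xi_k(x,u,\cdot)$ be the projection of $h_k$ on this cone, and let $\nu_k(x,u)$ be its squared norm. The *exposed variance* at $\ell_k$ is
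$$
\sigma_k^2=\min_{g\in\mathcal G_k}\ \sum_x\pi_g(x)\,\nu_k(x,g(x)),
$$
where $\pi_g$ is the nominal stationary distribution of $g$.

We fix a minimizer $g_k$ for each $k\ge1$, and any $g_0\in\mathcal G_0$. Projection on a convex cone gives
$$
\langle\xi_k,h_k\rangle=\nu_k,\qquad\langle f,h_k-\xi_k\rangle\le0\quad\text{for all }f\in\mathcal K(x,u).\tag{6}
$$
Every element of $\mathcal K(x,u)$ has nominal mean zero.

### B. Bounds away from the smallest feasible bound

Away from the breakpoints, the lower bound (4) is tight.

**Lemma 3.** *If $l$ is feasible, $l/n\ge\rho+\varepsilon$, and $|l/n-\ell_k|\ge\varepsilon$ for $k=1,\dots,K$, then $V_n(x,l)\le n\Gamma(l/n)+C$.*

*Proof.* We may take $n$ large. Let $r=l/n$ lie between $\ell_j$ and $\ell_{j+1}$. If $j=K$, lower $l$ so that $r=\max\{\ell_K,\rho\}+\varepsilon$, which does not change $\Gamma(r)$, and set $g_{K+1}=g_K$.

Let $L_0=l$, $L_{t+1}=L_t-d(X_t,U_t)$, and $e_t=L_t-mr$. Use $g_j$ when $e_t<0$ and $g_{j+1}$ otherwise. For the analysis, run this rule until time $n$.

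If $e_t\le-y$ with $y$ large, then $g_j$ has been used since the last sign change of $e$, and $r-d$ sums to at most $-y+C$ over that period. Summing Lemma 1(b) over the length of the period gives $\mathbb P(e_t\le-y)\le Ce^{-y/C}$. If $j<K$, the same argument bounds the upper tail, so $\mathbb E|L_n|=\mathbb E|e_n|\le C$.

Let $\tau$ be the first time that $L_t<m\rho+C_0$, or $n$ if there is none. By Lemma 1(d), a large $C_0$ makes $L_\tau$ feasible on every history. Stopping at $t<n$ requires $e_t<C_0-m\varepsilon$, so $\mathbb E(n-\tau)\le C$. Hence $\beta_j\mathbb E|L_\tau|\le C$, using $\beta_K=0$ when $j=K$.

Both laws have $\delta_j=0$. By (3), the expected cost before $\tau$ is
$$\alpha_j\mathbb E\tau-\beta_j(l-\mathbb EL_\tau)+O(1)=n\Gamma(r)+O(1).$$
The expected cost after $\tau$ is bounded, and Lemma 2 completes the proof. ∎

To include the breakpoints, define
$$
F_n(l)=n\Gamma(l/n)+\sum_{k=1}^K\Delta_k\,\mathbb E\big(\sigma_k\sqrt n\,G-|l-n\ell_k|\big)^+.\tag{7}
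$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a constant $C$ such that*
$$|V_n(x,l)-F_n(l)|\le C$$
*for all $n\ge1$, all $x$, and all feasible $l\ge n(\rho+\varepsilon)$.*

*Proof.* Lemma 3 and (4) settle the case in which $l/n$ is away from the breakpoints. Near $\ell_k$, the agent can cancel the component $h_k-\xi_k$ of the penalty noise by moving its bound between successor states. By (6), this has no cost. The remaining noise has asymptotic variance $\sigma_k^2$ and produces the Gaussian term. An attack in the direction $\xi_k$, with a likelihood ratio confined to an interval, gives the matching lower bound. Appendix A contains both arguments. ∎

**Remark 2.** If each $\mathcal P(x,u)$ is a singleton, every $\sigma_k$ vanishes. The sum in (7) is therefore the price of robustness. At $l=n\ell_k$, this price is $\Delta_k\sigma_k\sqrt{n/2\pi}+O(1)$.

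**Remark 3.** Two uncertainty models with the same nominal data and the same cones $\mathcal K(x,u)$ have values within a constant of each other, wherever Theorem 1 applies to both. In that range, an arbitrarily small fixed neighborhood of $\bar P$ costs as much as the whole simplex, up to a constant, although the latter imposes the bound on every path. The size of the sets affects only $\rho$ and the bounded remainder.

### C. All feasible bounds

Under Assumption 3, let $\zeta(x,y)=\bar P(y|x,g^{\rm s}(x))/P^*(y|x)$, with $0/0:=1$. The log-likelihood ratio of regular operation against the worst attack is
$$\Lambda_t=\sum_{i<t}\log\zeta(X_i,X_{i+1}).$$
Let $D$ and $\omega^2$ be its nominal mean per step and asymptotic variance under $g^{\rm s}$. The number $D$ is a Kullback–Leibler rate, and it is positive by Assumption 3. With $\bar c^{\,\rm s}$ the nominal average cost of $g^{\rm s}$, set
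$$\kappa=\frac{\bar c^{\,\rm s}-\Gamma(\rho)}{D}.$$
Under $g^{\rm s}$ we have $d+\bar Pv\le\rho+v$, strictly at some state, so the nominal average penalty of $g^{\rm s}$ is below $\rho$. By convexity of $\Gamma$, it follows that $\kappa\ge0$, with equality only if $g^{\rm s}$ minimizes the nominal average cost.

**Theorem 2.** *Under Assumptions 1–3, there are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $x$, and every feasible bound $l=R_n(x)+s$,*
$$
\Big|V_n(x,l)-F_n(l)-\kappa\,\mathbb E\min\big\{\log^+(1/s),\ nD+\omega\sqrt n\,G\big\}\Big|\le C.\tag{8}
$$
*Here $\log^+=\max\{\log,0\}$ and $\log^+(1/0)=\infty$.*

*Proof.* While using the safe law, the agent can multiply its slack by approximately $\zeta(X_t,X_{t+1})$ at each step without violating (1). In regular operation, the slack then reaches order one after about $\log(1/s)/D$ steps. Each of these steps costs $\bar c^{\,\rm s}-\Gamma(\rho)$ extra on average, and the loss afterward is bounded. A change of measure shows that no strategy improves on this by more than a constant. Appendix B gives the full argument. ∎

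**Remark 4.** For $r\ge0$, Theorem 2 gives
$$
\lim_{n\to\infty}\frac1nV_n\big(x,R_n(x)+e^{-rn}\big)=\Gamma(\rho)+\big(\bar c^{\,\rm s}-\Gamma(\rho)\big)\min\{1,r/D\}.
$$
The whole passage from the cost of the safe law to the cost under a nominal constraint thus takes place at exponentially small slack.

**Remark 5.** Our strategies are deterministic, while the proofs of the lower bounds allow $U_t$ to be drawn at random given the history. In the settings of both theorems, such randomization gains at most a constant.

## IV. Numerical Example

Consider a vehicle with states $\mathcal X=\{0,1\}$, where $1$ is hazardous. Let $X_0=0$, $d(x,u)=d_{\rm f}(x)=x$, and $c_{\rm f}=0$. The action *slow* costs $1$ and leads to the hazard with nominal probability $0.1$. The action *fast* costs $0$ and leads there with nominal probability $0.4$. The adversary may raise either probability by up to $0.1$.

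Here $R_m(x)=x+0.2m$, the safe law is always *slow*, and $\Gamma(\ell)=(0.4-\ell)^+/0.3$ for $\ell\ge0.1$. Assumptions 1–3 hold, with $\ell_1=0.4$, $\Delta_1=10/3$, $\sigma_1^2=0.24$, and
$$
D=0.1\log\tfrac12+0.9\log\tfrac98\approx0.0367,\qquad\omega=0.3\log\tfrac94,\qquad\kappa=\frac1{3D}.
$$
The table lists the optimal costs up to $O(1)$, with the decimal coefficients rounded.

| Bound $l$ | Robust constraint | Nominal constraint |
|---|---|---|
| $0.2n$ | $n$ | $2n/3$ |
| $0.2n+e^{-nD}$ | $n-0.882\sqrt n$ | $2n/3$ |
| $0.2n+e^{-nD/2}$ | $5n/6$ | $2n/3$ |
| $0.2n+1/n$ | $2n/3+9.09\log n$ | $2n/3$ |
| $0.2n+1$ | $2n/3$ | $2n/3$ |
| $0.3n$ | $n/3$ | $n/3$ |
| $0.4n$ | $0.651\sqrt n$ | $0$ |

The last row is unchanged if the attack strength $0.1$ is replaced by any number in $(0,0.3)$.

Memory is essential for these values. Under the constant maximal attack, each fast step adds $0.3$ to the expected penalty. A feasible strategy therefore takes at most $s/0.3$ fast steps in expectation under that attack. At each time, the nominal probability of either state is at most twice its probability under the attack. Hence a strategy that depends only on $(t,X_t)$ has nominal cost at least $n-20s/3$. At $s=1$, this is $n-O(1)$, whereas the DP attains $2n/3+O(1)$.

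## V. Conclusion

For finite ergodic MDPs with polyhedral cones of attack directions, we computed the value of the robustly constrained problem up to an additive constant. Away from the smallest feasible bound, the price of robustness is a Gaussian term determined by those cones. When the minimax problem is nondegenerate, the additional price near that bound is proportional to the time needed to rule out the worst attack. Two cases remain open. One is the behavior near the smallest bound when Assumption 3 fails. The other is that of models outside Assumption 1, including the grid world of [1], where the agent can stand still.

## References

[1] N. Venkatesh, A. Dave, I. Faros, and A. A. Malikopoulos, "Stochastic control with distributionally robust constraints for cyber-physical systems vulnerable to attacks," arXiv:2311.03666, 2023.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

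[3] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, no. 2, pp. 257–280, 2005.

[4] R. C. Chen and G. L. Blankenship, "Dynamic programming equations for discounted constrained stochastic control," *IEEE Transactions on Automatic Control*, vol. 49, no. 5, pp. 699–709, 2004.

[5] S. Ganguly and A. Ghosh, "Provably efficient sample complexity for robust constrained MDP," arXiv:2511.07486, 2025.

[6] V. Bruyère, E. Filiot, M. Randour, and J.-F. Raskin, "Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games," arXiv:1309.5439, 2013.

[7] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," arXiv:1008.3672, 2010.

[8] A. Müller, J. Schneider, S. Skoulakis, L. Viano, and V. Cevher, "Best of both worlds: Regret minimization versus minimax play," arXiv:2502.11673, 2025.

[9] A. Arlotto and I. Gurvich, "Uniformly bounded regret in the multi-secretary problem," arXiv:1710.07719, 2017.

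[10] J. L. Kelly, "A new interpretation of information rate," *Bell System Technical Journal*, vol. 35, pp. 917–926, 1956.

[11] A. Wald, *Sequential Analysis*. Wiley, 1947.

[12] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel Journal of Mathematics*, vol. 27, pp. 252–276, 1977.

[13] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[14] S. V. Nagaev, "Some limit theorems for stationary Markov chains," *Theory of Probability and Its Applications*, vol. 2, pp. 378–406, 1957.

[15] M. Akian, S. Gaubert, and R. Nussbaum, "Uniqueness of the fixed point of nonexpansive semidifferentiable maps," *Transactions of the American Mathematical Society*, vol. 368, pp. 1271–1320, 2016.

## Appendix A - Proof of Theorem 1

We may take $n$ large, and decrease $\varepsilon$ so that $\rho,\ell_1,\dots,\ell_K$ are at least $4\varepsilon$ apart. The $k$th summand of (7) is bounded when $|l/n-\ell_k|\ge\varepsilon$. By Lemma 3 and (4), it remains to treat $|l/n-\ell_k|<\varepsilon$ for one $k\ge1$.

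We drop the index $k$ from $h,\xi,\nu,\sigma,\Delta$, and write $\xi_t=\xi(X_t,U_t,X_{t+1})$ and $\nu_t=\nu(X_t,U_t)$. Set
$$y_0=l-n\ell_k,\qquad\psi(y)=-\beta_ky+\Delta(-y)^+.$$
The claim becomes
$$
V_n(x,l)=n\Gamma(\ell_k)+\mathbb E\psi(y_0+\sigma\sqrt n\,G)+O(1).\tag{9}
$$

### Upper bound

Define $Z(x,u,y)=h(y)-\bar Ph(x,u)-\xi(x,u,y)$ for $y$ in the nominal support, and $Z(x,u,y)=-M$ otherwise. Let $e$ be one of the finitely many generators of $\mathcal C(x,u)$. If $e$ vanishes outside the support, then $\sum_ye(y)Z(x,u,y)\le0$ by (6). Otherwise, $e$ has positive mass outside the support, and the same inequality holds for large $M$. Since $\bar PZ=0$, we obtain $PZ\le0$ for all $P\in\mathcal P(x,u)$.

Use $g_k$ with $L_0=l$ and
$$L_{t+1}=L_t-d(X_t,U_t)+Z(X_t,U_t,X_{t+1}),$$
which satisfies (1). By (5), the process $Y_t=L_t-m\ell_k-h(X_t)$ has increments $-\xi_t$ on nominal paths. It is thus a nominal martingale with asymptotic variance $\sigma^2$.

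Let $\tau$ be the first time that $|L_t-m\ell_k|\ge2\varepsilon m$ or $m=m_0$. The increments of $L_t$ are bounded. For a large constant $m_0$, the ratio $L_\tau/(n-\tau)$ is therefore within $3\varepsilon$ of $\ell_k$, and $L_\tau$ is feasible, on every history. Either $n-\tau=m_0$ or Lemma 3 applies. In both cases,
$$V_{n-\tau}(X_\tau,L_\tau)\le(n-\tau)\Gamma(\ell_k)+\psi(Y_\tau)+C.$$
Continue the martingale $Y$ to time $n$ under $g_k$. Lemmas 1(a) and 2 and the convexity of $\psi$ give
$$V_n(x,l)\le n\Gamma(\ell_k)+\mathbb E\psi(Y_\tau)+C\le n\Gamma(\ell_k)+\mathbb E\psi(Y_n)+C.$$
Lemma 1(c) now gives the upper bound in (9).

### Lower bound

If $\sigma=0$, the bound follows from (4). Suppose $\sigma>0$ and fix a feasible strategy. Write $\hat\delta=\delta_{k-1}+\delta_k$ and $\hat\delta_t=\hat\delta(X_t,U_t)$.

**Step 1: A bounded martingale.** For $p\in(0,1)$, let
$$z=\Phi^{-1}(p),\qquad I=\varphi(z),\qquad W=(1+z^2)I,\qquad H=(5+z^2)I/3.$$
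The functions $I,W,H$ are bounded, and their derivatives in $p$ satisfy
$$
I'=-z,\quad I''=-1/I,\quad I'''=-z/I^2,\quad W'=z-z^3,\quad H''=-W/I^2.\tag{10}
$$
A subscript $t$ denotes evaluation at $p_t$, where
$$p_0=\Phi\Big(\frac{-y_0}{\sigma\sqrt n}\Big),\qquad p_{t+1}=p_t+\theta_t\xi_t.$$
Let $\tau$ now be the first time that $|z_t|>m^{1/8}$ or $m=m_0$. We take $\theta_t=I_t/(\sigma\sqrt m)$ for $t<\tau$, and $\theta_t=0$ afterward. The constant $m_0$ is chosen below, and only additive constants will depend on it.

On the interval $|z-z_t|\le1/(1+|z_t|)$, both $\varphi(z)$ and $1+z^2$ vary by bounded factors. The image of this interval under $\Phi$ therefore contains all points within $I_t/(C(1+|z_t|))$ of $p_t$. In particular, with $\hat p_t=\min\{p_t,1-p_t\}$, we have $I_t\le C(1+|z_t|)\hat p_t$. Hence
$$
\theta_t+W_t/m\le Cm_0^{-3/8}\,\hat p_t\qquad(t<\tau).\tag{11}
$$
Also $|p_{t+1}-p_t|\le CI_t/\sqrt m$, so for large $m_0$ the point $p_{t+1}$ lies in that image. Thus $p_t$ is a nominal martingale in $(0,1)$, and $I$ and $1+z^2$ vary by bounded factors between $p_t$ and $p_{t+1}$.

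**Step 2: The attack.** Let $\eta_t=\beta_k+\Delta p_t>0$. At time $t$, the adversary selects
$$
\bar P(y|X_t,U_t)\Big(1+\frac{\Delta\theta_t}{\eta_t}\,\xi(X_t,U_t,y)\Big).
$$
By (11), the coefficient $\Delta\theta_t/\eta_t$ is uniformly small when $m_0$ is large. Since $\xi\in\mathcal K(X_t,U_t)$ and $\mathcal P(X_t,U_t)$ is convex, this attack is admissible. Its likelihood ratio on $\mathcal F_t$ is $\eta_t/\eta_0$, so feasibility gives
$$
\mathbb E\sum_{t<n}\eta_t\big(d(X_t,U_t)-\ell_k\big)\le\eta_0y_0+C.\tag{12}
$$
With $f_t=w_k+\Delta p_th$, equation (2) gives
$$
c+\eta_t(d-\ell_k)-\Gamma(\ell_k)+\bar Pf_t-f_t=p_t\delta_{k-1}+(1-p_t)\delta_k\ge\hat p_t\hat\delta.
$$
By (6), $\mathbb E[f_{t+1}(X_{t+1})-f_t(X_{t+1})\mid\mathcal F_t]=\Delta\theta_t\nu_t$. Summing over $t$ and using (12), we obtain
$$
\mathcal J\ge n\Gamma(\ell_k)-\eta_0y_0+\mathbb E\sum_{t<\tau}\big(\Delta\theta_t\nu_t+\hat p_t\hat\delta_t\big)-C.
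$$
Direct integration gives $\mathbb E\psi(y_0+\sigma\sqrt nG)=-\eta_0y_0+\Delta\sigma\sqrt n\,I_0$. It therefore suffices to show that
$$
\sigma\sqrt n\,I_0\le\mathbb E\sum_{t<\tau}\big(\theta_t\nu_t+\hat p_t\hat\delta_t/\Delta\big)+C.\tag{13}
$$

**Step 3: Proof of (13).** All sums below are over $t<\tau$. Let $\Omega_t=\sigma\sqrt m\,I_t$. Taylor's formula and (10) give
$$
\mathbb E[\Omega_{t+1}-\Omega_t\mid\mathcal F_t]=-\tfrac12\theta_t(\sigma^2+\nu_t)+O(W_t/m)\qquad(t<\tau).
$$
The definition of $\tau$ ensures $\Omega_\tau\le C$. Therefore
$$
\Omega_0\le C+\mathbb E\sum\Big[\tfrac12\theta_t(\sigma^2+\nu_t)+CW_t/m\Big].\tag{14}
$$

The control laws that use only actions with $\hat\delta=0$ are exactly those in $\mathcal G_k$. The optimality equation for the average cost $\nu$ on these actions gives a function $q$ with $\sigma^2\le\nu+\bar Pq-q$ there. For large $C$, it follows that $\sigma^2\le\nu+C\hat\delta+\bar Pq-q$ on all state-action pairs. For bounded, nonnegative, adapted weights $\mu_t$, summation by parts yields
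$$
\sigma^2\,\mathbb E\sum\mu_t\le C+\mathbb E\sum\Big[\mu_t(\nu_t+C\hat\delta_t)+C|\mu_{t+1}-\mu_t|\Big].\tag{15}
$$

First take $\mu_t=I_t/(\sigma\sqrt m)$. By (10), $|\mu_{t+1}-\mu_t|\le CW_t/m$. Combining (14) and (15) gives
$$
\Omega_0\le C+\mathbb E\sum\Big[\theta_t\nu_t+C\theta_t\hat\delta_t+CW_t/m\Big].\tag{16}
$$

Next take $\mu_t=W_t/m$. By (10), $|\mu_{t+1}-\mu_t|\le Cm^{-3/2}$, which has a bounded sum. The formula for $H''$ gives
$$\mathbb E[H_t-H_{t+1}\mid\mathcal F_t]\ge\frac{W_t\nu_t}{Cm}.$$
Since $H$ is bounded, $\mathbb E\sum W_t\nu_t/m\le C$. Thus (15) becomes
$$\mathbb E\sum W_t/m\le C+C\,\mathbb E\sum W_t\hat\delta_t/m.$$
Substituting this in (16), we find
$$\Omega_0\le C+\mathbb E\sum\Big[\theta_t\nu_t+C(\theta_t+W_t/m)\hat\delta_t\Big].$$
By (11), a large enough $m_0$ makes the coefficient of $\hat\delta_t$ at most $\hat p_t/\Delta$. This proves (13), and hence (9). ∎

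## Appendix B - Proof of Theorem 2

Fix $\varepsilon$ as in Appendix A and let $a=\log^+(1/s)$. The expectation in (8) is bounded when $s$ is bounded away from zero. Theorem 1 therefore covers $l\ge n(\rho+\varepsilon)$. For smaller feasible $l$ and large $n$, we have $l/n>\ell_0$, so $F_n(l)=n\alpha_0-\beta_0l+O(1)$. By Lemma 1(a) and (c), we may replace the expectation in (8) by $\mathbb E\min\{a,\Lambda_n\}$, computed under $g^{\rm s}$.

**Step 1: Convergence of the minimax recursion.** By Assumption 3, when $\operatorname{sp}f$ is small,
$$T(v+f)=v+\rho+P^*f+O\big((\operatorname{sp}f)^2\big).$$
The matrix $P^*$ is irreducible and aperiodic, because it is positive on all nominal transitions of $g^{\rm s}$. Hence there are $N$ and $\epsilon_0>0$ such that
$$\operatorname{sp}\big(T^N(v+f)-v\big)\le\tfrac12\operatorname{sp}f\qquad\text{whenever }\operatorname{sp}f\le\epsilon_0.$$
We pass to arbitrary $f$ using the nonexpansiveness of $T$ in the span, in the spirit of [15]. If $\operatorname{sp}f>\epsilon_0$, comparison with $\epsilon_0f/\operatorname{sp}f$ shows that the left side is at most $\operatorname{sp}f-\epsilon_0/2$. Consequently $\operatorname{sp}(R_m-v)\le C\vartheta^m$ for some $\vartheta\in(0,1)$.

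Thus there are $m_0$ and $\gamma>0$ such that the following hold for $m\ge m_0$.

- Every action other than $g^{\rm s}(x)$ exceeds the minimum in $TR_{m-1}(x)$ by at least $\gamma$.
- The maximizer $P_{R_{m-1}}$ is within $C\vartheta^m$ of $P^*$.
- For $Z$ of small span, with maxima over $\mathcal P(x,g^{\rm s}(x))$,
$$
\max_PP(R_{m-1}+Z)\le\max_PPR_{m-1}+P^*Z+C(\vartheta^m+\operatorname{sp}Z)\operatorname{sp}Z.\tag{17}
$$

Inequality (17) follows by evaluating its left side at its maximizer and using the Lipschitz property. We enlarge $m_0$ below when needed.

**Step 2: Betting with the slack.** Let $\chi(b)=b-Bb^2$. A *bet* with reserve $s'\ge0$ and initial stake $b_0\in[0,b_*)$ uses $g^{\rm s}$ and sets
$$
b_{t+1}=(1-B\vartheta^m)\,b_t\,\zeta(X_t,X_{t+1}),\qquad L_t=R_m(X_t)+s'+\chi(b_t).
$$
It ends when $b_t\ge b_*$ or $m=m_0$. We choose $B$ large, then $b_*\le1$ so small that $b_*\max\zeta\le1/(4B)$ and (17) applies, and then $m_0$ with $B\vartheta^{m_0}\le1/2$. All stakes lie in a range where $1/2\le\chi'\le1$.

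To verify (1), write $b=b_t$, $b'=(1-B\vartheta^m)b$, and $Z=\chi(b'\zeta(X_t,\cdot))$. Since $P^*\zeta=1$,
$$
P^*Z=\chi(b')-Bb'^2\operatorname{Var}_{P^*}\zeta\le\chi(b)-\tfrac12B\vartheta^mb-\tfrac14Bb^2\operatorname{Var}_{P^*}\zeta.
$$
Moreover, $\operatorname{sp}Z\le b\operatorname{sp}\zeta$. At each of the finitely many states, $(\operatorname{sp}\zeta)^2\le C\operatorname{Var}_{P^*}\zeta$, because zero variance forces $\zeta(x,\cdot)\equiv1$. For large $B$, the two negative terms above therefore absorb the error in (17). This proves (1). The running bound also remains feasible, since $\chi(b_t)\ge0$.

On nominal paths, $\log b_t=\log b_0+\Lambda_t+O(1)$ when $b_0>0$. By this relation and Lemma 1(a), the duration $\tau$ of a bet satisfies
$$
\Lambda_\tau\le\log(1/b_0)+C,\qquad D\,\mathbb E\tau=\mathbb E\Lambda_\tau+O(1).\tag{18}
$$
These statements also hold when $b_0=0$.

**Step 3: A constant slack suffices.** Let $s_*=\chi(b_*)$. We claim that, for $n\ge m_0$,
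$$
V_n(x,l)\le n\alpha_0-\beta_0l+C\qquad\text{if }R_n(x)+s_*\le l<n(\rho+\varepsilon).\tag{19}
$$
Start from $L_0=l$ and alternate between the following two modes, beginning with the first. The current slack is $L_t-R_m(X_t)$.

- *Refill.* While the slack is below $s_2$, make a complete bet with initial stake $b_*/2$, keeping the rest of the slack as the reserve.
- *Run.* Use $g_0$ with $L_{t+1}=L_t-d(X_t,U_t)$ until the slack falls below $s_1$.

One run step changes the slack by a bounded amount. We choose $s_1$ so large that every run ends with slack at least $s_*$, which keeps the reserves nonnegative.

During a run, the change in slack is the sum of $\rho-d$, up to a bounded term. The mean of $\rho-d$ is $\rho-\ell_0$, which is positive because $\rho$ is not a breakpoint. By Lemma 1(b), we can choose $s_2>s_1$ so that each run has conditional probability at most $1/2$ of leading to another refill.

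Each bet that reaches $b_*$ raises the slack by at least $b_*/4$, and each bet has bounded expected duration by (18). The total number $N_{\rm r}$ of refill steps therefore satisfies $\mathbb EN_{\rm r}\le C$.

Stop the whole procedure at the first time $\tau$ with $L_t\ge m(\rho+\varepsilon)$ or $m=m_0$. The increments of $L_t$ are bounded, so $L_\tau\le(n-\tau)(\rho+2\varepsilon)$ for large $m_0$. By Lemma 3, or trivially if $n-\tau=m_0$,
$$V_{n-\tau}(X_\tau,L_\tau)\le(n-\tau)\alpha_0-\beta_0L_\tau+C.$$
Before $\tau$, we have $\sum\delta_0\le CN_{\rm r}$ and $\sum d=l-L_\tau+O(N_{\rm r})$. Equation (3) and Lemma 2 give (19). Together with (4), this proves the theorem for $s\ge s_*$.

**Step 4: Upper bound for $s<s_*$.** Make one bet with $b_0=s$ and no reserve, and let $\tau$ be its duration. Then $L_0\le l$ and $L_\tau=(n-\tau)\rho+O(1)$. By (19), or trivially if $n-\tau=m_0$, the remaining value is at most $(n-\tau)\Gamma(\rho)+C$. Lemmas 1(a) and 2 and (18) give
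$$
V_n(x,l)\le n\Gamma(\rho)+\big(\bar c^{\,\rm s}-\Gamma(\rho)\big)\mathbb E\tau+C\le n\Gamma(\rho)+\kappa\,\mathbb E\Lambda_\tau+C.
$$
Continue the trajectory with $g^{\rm s}$ to define $\Lambda_n$. By (18),
$$\Lambda_\tau\le\min\{a,\Lambda_n\}+\Big(\max_{t\le n}\Lambda_t-\Lambda_n\Big)+C.$$
Since $D>0$, Lemma 1(b) shows that the term in parentheses has bounded expectation. As $F_n(l)=n\Gamma(\rho)+O(1)$ here, this proves the upper bound in (8).

**Step 5: Lower bound for $s<s_*$.** First let $s>0$ and fix a feasible strategy. Let $\hat L_t$ be its worst-case expected penalty from time $t$ onward, given $\mathcal F_t$, and set $S_t=\hat L_t-R_m(X_t)$. Then $S_t\ge0$ and $\mathbb ES_0\le s$. By Step 1, $S_t\ge\gamma$ whenever $U_t\ne g^{\rm s}(X_t)$ and $m\ge m_0$.

Let $\tau$ be the first time that $\Lambda_t\ge a$, or $U_t\ne g^{\rm s}(X_t)$, or $m=m_0$. We also stop after any transition of nominal probability zero. Let the attack $Q$ use $P_{R_{m-1}}(\cdot|X_t)$ before $\tau$. For $t<\tau$,
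$$
\hat L_t\ge d(X_t,U_t)+\mathbb E_Q[\hat L_{t+1}\mid\mathcal F_t],\qquad R_m(X_t)=d(X_t,U_t)+\mathbb E_Q[R_{m-1}(X_{t+1})\mid\mathcal F_t].
$$
Hence $S_t$ is a $Q$-supermartingale up to $\tau$, and $\mathbb E_QS_\tau\le s=e^{-a}$.

On nominal paths, the likelihood ratio of $Q$ at time $\tau$ is $e^{-\Lambda_\tau}\prod_{t<\tau}(1+O(\vartheta^m))$, which is at least $e^{-\Lambda_\tau}/C$. Therefore
$$\mathbb E\big[S_\tau e^{a-\Lambda_\tau}\big]\le C.$$
Using $\Lambda_\tau\le a+C$ and $w^+\le e^w$, we deduce
$$
\mathbb ES_\tau\le C,\qquad\mathbb E\big[(a-\Lambda_\tau)^+\,\mathbf 1\{U_\tau\ne g^{\rm s}(X_\tau)\}\big]\le C.\tag{20}
$$

Define $\Lambda_n$ by continuing a copy of the trajectory with $g^{\rm s}$ from time $\tau$. This copy has the nominal law of the chain under $g^{\rm s}$. In each of the three stopping cases,
$$
\Lambda_\tau\ge\min\{a,\Lambda_n\}-(a-\Lambda_\tau)^+\,\mathbf 1\{U_\tau\ne g^{\rm s}(X_\tau)\}-C.
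$$
Lemma 1(a) and (20) now give
$$D\,\mathbb E\tau\ge\mathbb E\min\{a,\Lambda_n\}-C.$$

Finally, the conditional nominal expected penalty from time $\tau$ onward is at most $\hat L_\tau=(n-\tau)\rho+S_\tau+O(1)$. We apply Lemma 1(a) before $\tau$, and (3) with $j=0$ afterward, to obtain
$$
\mathcal J\ge\bar c^{\,\rm s}\,\mathbb E\tau+\Gamma(\rho)\,\mathbb E(n-\tau)-\beta_0\mathbb ES_\tau-C\ge n\Gamma(\rho)+\kappa\,\mathbb E\min\{a,\Lambda_n\}-C.
$$
This is the lower bound in (8). A strategy that is feasible with zero slack is feasible with every positive slack, so letting $s\downarrow0$ covers the case $s=0$. ∎
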